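# Multicasting General Correlated Sources over Acyclic Networks of General Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han showed that correlated sources can be multicast over an acyclic network of independent channels if and only if their conditional entropy rates are bounded by the min-cut capacity function. His theorem requires stationary ergodic sources, finite alphabets, and channels with the strong converse property. We remove these three assumptions. For arbitrary countable sources and arbitrary independent channels on an acyclic network, the matching condition is Han's inequality, read in probability, with entropy replaced by self-information and each capacity replaced by a random variable determined by that channel alone. As in Han's definition, each edge is allowed a small excess rate, but the excess may now grow arbitrarily slowly with the block length. The result follows from non-asymptotic bounds whose constants depend only on the graph. We also obtain an exact criterion for the error probability to tend to one, a separation theorem for general demands, and the exact correct-decoding exponent in the discrete memoryless case.

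## I. Introduction

Ahlswede, Cai, Li and Yeung [1] solved the multicast problem for one source and many sinks, and Han [2] had earlier solved it for many correlated sources and one sink. The two results were unified by Han [3], [4]: a source $X_\Phi$ is transmissible to every sink of an acyclic network $\mathcal N$ of independent channels if and only if
$$H(X_S|X_{\bar S})\le \rho_{\mathcal N}(S)\qquad(\emptyset\ne S\subset\Phi),\tag{1}$$
where $\rho_{\mathcal N}$ is the min-cut capacity function. There the source is stationary and ergodic, all alphabets are finite, and every channel has the strong converse property.

This paper gives a necessary and sufficient condition that needs none of these three assumptions. We keep the acyclicity of the graph and the independence of the channels. The new condition reduces to (1) under Han's assumptions, while (1) can fail without them, even for a memoryless source and two parallel channels.

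Related work on noisy networks has mostly concerned memoryless models. Barros and Servetto [5] and Yassaee and Aref [6] studied the transmission of correlated memoryless sources. Koetter, Effros and Médard [7] and Jalali and Effros [8] showed that independent memoryless channels may be replaced by noiseless ones, and Kosut and Kliewer [9] studied this question for compound and arbitrarily varying channels. Fong and Tan [10], [11] and Kosut and Kliewer [12] proved strong converses outside the cut-set region for memoryless networks with independent messages. These models allow cycles, which ours does not.

General sources and channels, on the other hand, are well understood on the simplest graphs. The single channel was treated by Verdú and Han [13], Vembu, Verdú and Steinberg [14], and Han [15], and the noiseless Slepian–Wolf system by Miyake and Kanaya [16]. Liu and Li [17] gave a one-shot direct theorem for general acyclic networks, without a matching converse.

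The difficulty lies in the converse. The proof in [4] bounds the mutual information across a cut, and it uses the strong converse property to identify maximal mutual information with capacity. Without that property the bound is too weak. An information-spectrum bound for a whole cut is not enough either, since it involves correlated channel inputs chosen by the code. We get around this by writing each channel as a mixture of simple channels, with weights that do not depend on the input (Lemma 3.1). Once the mixture indices are fixed, a counting argument handles all cuts simultaneously.

Section II fixes the notation, and Section III states and proves the main result. Section IV gives two examples, the second of which shows that an exponent in our bounds is optimal. Section V gives another form of the condition, valid for general demands. Section VI determines the correct-decoding exponent of discrete memoryless networks.

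## II. Preliminaries and Notations

Logarithms are to base 2, and $|z|^+=\max(z,0)$.

### A. Communication networks

Let $G=(V,E)$ be a finite acyclic directed graph, possibly with parallel edges. Let $\Phi$ and $\Psi$ be disjoint nonempty sets of *source nodes* and *sink nodes*. We assume that no edge enters $\Phi$ and that every sink can be reached from every source.

A *cut* is a set $M\subset V$ that contains at least one source and omits at least one sink. The set $E_M$ of edges from $M$ to $V\setminus M$ is then nonempty. Whenever a cut $M$ is under discussion, $S$ stands for $M\cap\Phi$. We write $\bar S=\Phi\setminus S$ and
$$m=|E|,\qquad N=\text{the number of cuts},\qquad d=\max_M|E_M|.$$

### B. Sources and channels

For each block length $n$, the source $X^n_\Phi=(X^n_s)_{s\in\Phi}$ has an arbitrary distribution $P$ on a product $\mathcal X_\Phi$ of countable sets. Each edge $e$ carries a channel $w^n_e$, an arbitrary transition probability between standard Borel spaces, which acts on the whole block. No relation between different block lengths is assumed, and we omit $n$ when it is fixed.

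The channels are *independent*: given its input, the output of a channel is independent of everything generated before it. The conditional self-information is
$$h(x_S|x_{\bar S})=\log\frac1{P(x_S|x_{\bar S})}.$$

Let $p_e(k)$ be the supremum of the probability of correct decoding when one of $k$ equally likely messages is sent over $w_e$ alone. Then $p_e(1)=1$, and $p_e$ is nonincreasing because the worst message of a code can be discarded. Put $p_e(\infty)=\lim_k p_e(k)$.

**Definition 2.1** (*random capacity*). Let $K_e\in\{1,2,\dots,\infty\}$, $e\in E$, be independent of one another and of the source, with
$$\Pr\{K_e\ge k\}=p_e(k).$$
We call $C_e=\log K_e$ the *random capacity* of $w_e$. □

Remark 3.1 describes $C_e$ in information-spectrum terms. For $0<\theta<1$ put
$$\kappa_e(\theta)=\sup\{k:p_e(k)>\theta\}.$$
This function is nonincreasing, and $\kappa_e(\xi)$ has the law of $K_e$ when $\xi$ is uniform on $(0,1)$. Moreover,
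$$p_e(\kappa_e(\theta))\ge\theta,\qquad \Pr\{K_e>\kappa_e(\theta)\}\le\theta.\tag{2}$$

The usual capacity $c_e$ is the supremum of the rates $R$ with $\Pr\{C^n_e\ge nR\}\to1$. The *optimistic capacity* $c_e^*\ge c_e$ requires this only along a subsequence [14]. The strong converse property says that $C_e^n/n\to c_e$ in probability.

### C. Encoding and decoding

The nodes act in a topological order. A source node $s$ observes $X_s$, and any other node observes the outputs of its incoming channels. A *code* specifies the input of each channel as a measurable function of the observation at its tail. It also specifies, at each sink, an estimate of $X_\Phi$ as a function of the observation there. Randomness shared by the nodes does not help, since it can be fixed at a good value.

For an integer $\ell\ge0$, suppose that every channel is accompanied by $\ell$ noiseless bits. Let $\varepsilon(\ell)=\varepsilon_n(\ell)$ be the infimum, over all codes, of the probability that at least one sink errs.

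**Definition 2.2** (*transmissibility*). Let $b_n>0$ and $b_n\to\infty$. The source is *transmissible at scale $b_n$* if $\varepsilon_n(\lceil\tau b_n\rceil)\to0$ for every $\tau>0$. □

The scale $b_n=n$ corresponds to the definition in [3], where every capacity is raised by an arbitrarily small $\tau$. The codes of [3] decode each channel separately. Our direct part uses only such codes and our converse covers all codes, so the main result holds for either class.

### D. Capacity functions

For $r\in[0,\infty]^E$ and $\emptyset\neq S\subset\Phi$, put
$$\rho(S;r)=\min_{M:\,M\cap\Phi=S}\ \sum_{e\in E_M}r_e .$$
Removing a source from $M$ adds no edge to $E_M$. Hence $\rho(S;c)$, with $c=(c_e)$, is the function $\rho_{\mathcal N}(S)$ of [3]. With $C=(C_e)$, define the *deficiency*
$$\Delta=\Delta_n=\max_{\emptyset\ne S\subset\Phi}\{h(X_S|X_{\bar S})-\rho(S;C)\}.$$

For $k\in[1,\infty]^E$ write $k(M)=\prod_{e\in E_M}k_e$. Call $a:\mathcal X_\Phi\to[0,1]$ *$k$-feasible* if
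$$\sum_{x_S}a(x_S,x_{\bar S})\le k(M)\quad\text{for all cuts }M\text{ and all }x_{\bar S}.\tag{3}$$
Define
$$\Lambda(k)=\sup_{a\ k\text{-feasible}}\mathbb E\,a(X_\Phi),\qquad
\Gamma=\sup_{k\in\{1,2,\dots\}^E}\Lambda(k)\prod_{e\in E}p_e(k_e).$$
Taking $k=(1,\dots,1)$ and $a$ the indicator of a single point shows that $0<\Gamma\le1$. Finally, for real $b$, let
$$T_b(k)=\{x:\ P(x)>0,\ h(x_S|x_{\bar S})\le\log k(M)+b\text{ for all cuts }M\}.$$

**Lemma 2.1.**

1. $\Lambda$ is nondecreasing, and $\Lambda(\lambda k)\le\lambda^d\Lambda(k)$ for $\lambda\ge1$. Allowing $k_e=\infty$ does not change $\Gamma$.
2. For each cut $M$ and each $x_{\bar S}$, at most $2^bk(M)$ values of $x_S$ satisfy $(x_S,x_{\bar S})\in T_b(k)$.
3. $\Lambda(k)\le P(T_b(k))+N2^{-b}$.

*Proof.* 1) Monotonicity is clear. If $a$ is $\lambda k$-feasible, then $\lambda^{-d}a$ is $k$-feasible. For the last claim, restrict $a$ to a large finite set. It then stays feasible when the infinite $k_e$ are replaced by a large integer, and this replacement does not decrease $p_e(k_e)$.

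2) Each such $x_S$ has conditional probability at least $2^{-b}/k(M)$.

3) If $x$ violates the inequality for $M$, then $P(x)\le 2^{-b}P(x_{\bar S})/k(M)$. By (3), these $x$ contribute at most $2^{-b}$ to $\mathbb E\,a(X_\Phi)$. Sum over the cuts. □

## III. Main Result

The only assumptions in this section are those of Section II.

**Theorem 3.1.** The source is transmissible at scale $b_n$ if and only if
$$\lim_{n\to\infty}\Pr\{h(X^n_S|X^n_{\bar S})>\rho(S;C^n)+\tau b_n\}=0\qquad(\tau>0,\ \emptyset\ne S\subset\Phi).\tag{4}$$
Moreover, $\varepsilon_n(0)\to1$ if and only if $\Delta_n\to+\infty$ in probability.

We derive it from the following bounds, which hold at every block length.

**Theorem 3.2.** For every integer $\ell\ge0$ and every $0<\delta<1$,
$$\varepsilon(\ell)\ge\Pr\{\Delta>d(\ell+1)+(d+1)\log\tfrac1\delta\}-(m+N)\delta,\tag{5}$$
$$\varepsilon(\ell)\le(m+N)\Pr\{\Delta>\ell-\log\tfrac1\delta\}^{1/(d+1)}+N\delta.\tag{6}$$
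Furthermore,
$$\frac{\Gamma}{4N}\le1-\varepsilon(0)\le(4^d+m)\,\Gamma\Big(\log\frac2\Gamma\Big)^m.\tag{7}$$

To compare (4) with (1), let
$$\overline H(X_S|X_{\bar S})=\inf\{R:\Pr\{h(X_S^n|X_{\bar S}^n)>nR\}\to0\}$$
be the spectral conditional sup-entropy rate [18].

**Corollary 3.1.** Suppose that $c_e=c_e^*<\infty$ for every edge. Then an arbitrary source is transmissible at scale $n$ if and only if
$$\overline H(X_S|X_{\bar S})\le\rho_{\mathcal N}(S)\qquad(\emptyset\ne S\subset\Phi).\tag{8}$$

The strong converse property implies $c_e=c_e^*$, and $\overline H=H$ for stationary ergodic sources with finite alphabets. Thus the corollary contains [3, Theorem 3.1]. More generally, $c_e=c_e^*$ whenever $C_e^n/n$ converges in distribution, even to a nonconstant limit.

**Remark 3.1** (*information-spectrum form*). For $r\ge0$ let $F_e(r)=\sup_U\Pr\{i(U;Y)>r\}$, where $U$ ranges over finitely supported inputs of $w_e$, $Y$ is the output, and $i$ is the information density. Put $F_e(r)=1$ for $r<0$. This function is nonincreasing and right-continuous, so $F_e(r)=\Pr\{C_e'>r\}$ for some $C_e'\in[0,\infty]$. The lemmas of Feinstein and of Verdú and Han [13], [18] give, for $\gamma>0$,
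$$F_e(\log k+\gamma)-2^{-\gamma}\le p_e(k)\le F_e(\log k-\gamma)+2^{-\gamma}.$$
Hence $\Pr\{C_e>r+\gamma+1\}\le\Pr\{C_e'>r\}+2^{-\gamma}$, and likewise with $C_e$ and $C_e'$ interchanged. Define $\Delta'$ from independent variables $C_e'$. Replacing one edge at a time gives
$$\Pr\{\Delta'>b+d(\gamma+1)\}\le\Pr\{\Delta>b\}+m2^{-\gamma},$$
and likewise with $\Delta$ and $\Delta'$ interchanged. So Theorem 3.1 also holds with $C'$ in place of $C$. □

**Remark 3.2** (*no extra bits*). By (6), $\varepsilon_n(0)\to0$ if $\Delta_n\to-\infty$ in probability. By (5), $\varepsilon_n(0)\to0$ only if $\lim_{b\to\infty}\limsup_n\Pr\{\Delta_n>b\}=0$. The extra bits in Definition 2.2 serve only to settle the boundary between these two conditions. □

### Proof of Theorem 3.2

#### 1. Converse part

For finite measures, $\mu\vee\nu$ and $\mu\wedge\nu$ denote the lattice maximum and minimum, $(\mu-\nu)^+$ the positive part, and $|\mu|$ the total mass. Write $w_u=w(\cdot|u)$.

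We say that a channel $w$ has *width at most $L$* if there is a measure $\nu$ with $|\nu|\le L$ and $w_u\le\nu$ for all inputs $u$. For $L=\infty$ this is no restriction. The logarithm of the least such $L$ is commonly called the max-information of $w$.

**Lemma 3.1** (*decomposition*). Let $w$ be any channel, with functions $p$ and $\kappa$ as in Section II-B. Let $0<\delta<1$ and $\theta_j=(1-\delta)^j$. Then
$$w=\sum_{j\ge1}\delta\theta_{j-1}\,w^{(j)},$$
where $w^{(j)}$ is a channel of width at most $2\kappa(\theta_j)/\delta$.

The first step of the proof is a greedy code construction in the manner of Feinstein. Its form is taken from Barman and Fawzi [19, Proposition 2.1 and Lemma 3.2]. The second step resembles information-spectrum slicing [18], but the mass of each slice must be the same for all inputs.

*Proof. Step 1.* Suppose that $\kappa(\theta)<\infty$. We construct a measure $\mu$ with
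$$|\mu|\le2\theta\kappa(\theta),\qquad |(w_u-\mu)^+|\le\theta\quad\text{for all }u.\tag{9}$$
Put $k=\kappa(\theta)+1$, so that $p(k)\le\theta$. Under maximum likelihood decoding, codewords $u_1,\dots,u_k$ (repetitions allowed) are decoded correctly with probability $|w_{u_1}\vee\dots\vee w_{u_k}|/k$. Therefore the maximum of at most $k$ of the measures $w_u$ has mass at most $k\theta$.

Start with $\mu=0$. As long as some $u$ has $|(w_u-\mu)^+|>\theta$, replace $\mu$ by $\mu\vee w_u$. Each step raises $|\mu|$ by more than $\theta$, so the process stops after fewer than $k$ steps. The final measure satisfies (9), since $k\le2\kappa(\theta)$.

*Step 2.* We define remainders $0\le R^j_u\le w_u$ of mass $\theta_j$, starting from $R^0_u=w_u$. If $\kappa(\theta_j)<\infty$, let $\mu_j$ satisfy (9) for $\theta_j$ and put $B_u=R^{j-1}_u\wedge\mu_j$. Then
$$|B_u|=\theta_{j-1}-|(R_u^{j-1}-\mu_j)^+|\ge\theta_{j-1}-\theta_j=\delta\theta_{j-1}.$$
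If $\kappa(\theta_j)=\infty$, put $B_u=R_u^{j-1}$, for which the same lower bound holds. Define
$$w^{(j)}_u=B_u/|B_u|,\qquad R^j_u=R^{j-1}_u-\delta\theta_{j-1}w^{(j)}_u .$$
Then $R_u^j\ge R^{j-1}_u-B_u\ge0$ and $|R_u^j|=\theta_j$. In the finite case $w_u^{(j)}\le\mu_j/(\delta\theta_{j-1})$, which gives the stated width. Since $\theta_j\to0$, the series sums to $w$.

All these measures depend measurably on $u$. Indeed, $(R\wedge\mu)(A)$ is the infimum of $R(A\cap A')+\mu(A\setminus A')$ over $A'$ in a countable generating algebra. □

The next lemma uses the auxiliary-channel idea of the meta-converse [20], which was applied to cuts in [10], [11].

**Lemma 3.2.** If each channel $w_e$ has width at most $k_e$, then every code succeeds with probability at most $\Lambda(k)$.

*Proof.* Let $a(x)$ be the probability that all sinks output $x$ when the source value is $x$. It suffices to show that $a$ is $k$-feasible. Fix a cut $M$ with $k(M)<\infty$ and a sink $t\notin M$. For $e\in E_M$, choose a probability measure $\nu_e$ with $w_e(\cdot|u)\le k_e\nu_e$ for all $u$.

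Run the same code on the network in which each $e\in E_M$ ignores its input and emits an independent sample from $\nu_e$. Given $x$, the joint law of all outputs is the composition of the channels in topological order. So the original law is at most $k(M)$ times the modified one.

In the modified network, the nodes outside $M$ receive only independent noise from $M$. The law $Q(\cdot|x_{\bar S})$ of the estimate at $t$ therefore depends on $x$ only through $x_{\bar S}$. This is so even if some edges lead back into $M$. Consequently,
$$\sum_{x_S}a(x_S,x_{\bar S})\le k(M)\sum_{x_S}Q\big((x_S,x_{\bar S})\,|\,x_{\bar S}\big)\le k(M).\qquad\square$$

Now decompose every channel by Lemma 3.1. Each $w_e$ is used once, so the success probability of a fixed code is linear in each $w_e$. Attaching $\ell$ noiseless bits multiplies a width by at most $2^\ell$. For $\mathbf j=(j_e)\in\{1,2,\dots\}^E$ write $\kappa_{\mathbf j}=(\kappa_e(\theta_{j_e}))_{e\in E}$. Lemma 3.2 gives
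$$1-\varepsilon(\ell)\le\sum_{\mathbf j}\Lambda\big(2^{\ell+1}\kappa_{\mathbf j}/\delta\big)\prod_{e\in E}\delta\theta_{j_e-1}.\tag{10}$$

*Proof of (5).* Represent $K_e$ as $\kappa_e(\xi_e)$ with independent uniform $\xi_e$. The intervals $(\theta_{j+1},\theta_j]$ are disjoint and have lengths $(1-\delta)\delta\theta_{j-1}$. On the $j$-th interval, $\kappa_e\ge\kappa_e(\theta_j)$. By monotonicity of $\Lambda$, (10) implies
$$(1-\delta)^m(1-\varepsilon(\ell))\le\mathbb E\,\Lambda(2^{\ell+1}K/\delta).$$
The left side is at least $1-\varepsilon(\ell)-m\delta$. On the right side, apply Lemma 2.1(3) with $b=\log(1/\delta)$ for each value of $K$. Since $|E_M|\le d$, the right side is at most
$$\Pr\{\Delta\le d(\ell+1)+(d+1)\log\tfrac1\delta\}+N\delta.$$
This proves (5).

*Proof of the upper bound in (7).* Take $\ell=0$ and $\delta=1/2$ in (10). By Lemma 2.1(1) and (2), each term satisfies
$$\Lambda(4\kappa_{\mathbf j})\prod_e2^{-j_e}\le4^d\Lambda(\kappa_{\mathbf j})\prod_ep_e(\kappa_e(2^{-j_e}))\le4^d\Gamma.$$
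Let $J=\lfloor\log(2/\Gamma)\rfloor$. There are $J^m$ terms with all $j_e\le J$. Since $\Lambda\le1$, the others sum to at most $m2^{-J}\le m\Gamma$. The bound follows.

#### 2. Direct part

We use the random network code of [1], [4], with a random decoding list in place of the typical set.

**Lemma 3.3.** Let $k\in\{1,2,\dots,\infty\}^E$ and $\beta>0$. Suppose that $a:\mathcal X_\Phi\to[0,1]$ satisfies $\sum_{x_S}a(x_S,x_{\bar S})\le\beta2^\ell k(M)$ for all cuts $M$ and all $x_{\bar S}$. Then
$$1-\varepsilon(\ell)\ge(1-\beta N)\,\mathbb E\,a(X_\Phi)\prod_{e\in E}p_e(k_e).$$

*Proof.* We may assume that $\beta N<1$. Truncating as in Lemma 2.1(1), we may also assume that all $k_e$ are finite.

Suppose first that each edge $e$ is noiseless with $2^\ell k_e$ symbols. To each edge and each possible observation at its tail, assign an independent uniform symbol. For $x\ne x'$, let $M(x,x')$ be the set of nodes whose observations differ under $x$ and $x'$. Its source nodes are those with $x_s\ne x'_s$, and it is a cut exactly when some sink cannot distinguish $x$ from $x'$.

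If $M(x,x')$ equals a given cut $M$, then every edge of $E_M$ assigns the same symbol to two different observations. Revealing the assignments in topological order, we get
$$\Pr\{M(x,x')=M\}\le\prod_{e\in E_M}\frac1{2^\ell k_e}\le\frac1{2^\ell k(M)}.$$

Independently, form a list containing each $x$ with probability $a(x)$, independently over $x$. Each sink outputs the first list member, in a fixed enumeration, that agrees with its observation. Given the source value $x$, the expected number of other list members that some sink confuses with $x$ is at most
$$\sum_M\ \sum_{x':\,x'_{\bar S}=x_{\bar S}}\frac{a(x')}{2^\ell k(M)}\le\beta N.$$
Whether $x$ is listed is independent of this number. So all sinks are correct with probability at least $(1-\beta N)a(x)$.

On the actual edge $e$, send $\ell$ bits noiselessly, and send the remaining $k_e$-valued symbol by a channel code whose success probability $q_e$ is close to $p_e(k_e)$. Add a shared uniform shift modulo $k_e$ before encoding and subtract it after decoding. The edge is then correct with probability $q_e$, whatever has happened before. Thus, given the source value, the assignments and the list, all edges are correct with probability $\prod_eq_e$. Fix the shared randomness and let $q_e\to p_e(k_e)$. □

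*Proof of (6).* Put $b=\ell-\log(1/\delta)$ and $q=\Pr\{\Delta>b\}$. For $0<\eta<1$ let $k_e=\kappa_e(1-\eta)$. By (2), $p_e(k_e)\ge1-\eta$ and $\Pr\{K_e\le k_e\}\ge\eta$. By independence, every cut satisfies
$$q\ge\eta^d\Pr\{h(X_S|X_{\bar S})>\log k(M)+b\}.$$
Hence $P(T_b(k))\ge1-Nq\eta^{-d}$. By Lemma 2.1(2), Lemma 3.3 applies to the indicator of $T_b(k)$ with $\beta=\delta$. It gives
$$\varepsilon(\ell)\le N\delta+Nq\eta^{-d}+m\eta.$$
Letting $\eta\to q^{1/(d+1)}$ proves (6).

*Proof of the lower bound in (7).* For any $k$-feasible $a$, apply Lemma 3.3 to $a/(2N)$ with $\ell=0$ and $\beta=1/(2N)$. Then take the supremum over $a$ and $k$. This completes the proof of Theorem 3.2. □

### Proof of Theorem 3.1

Condition (4) says that $\Pr\{\Delta_n>\tau b_n\}\to0$ for all $\tau>0$. Put $\ell=\lceil\tau b_n\rceil$.

If the source is transmissible, then (5) with $\delta=2^{-\tau b_n}$ gives $\Pr\{\Delta_n>(2d+2)\tau b_n\}\to0$. Since $\tau$ is arbitrary, (4) holds. Conversely, (4) and (6) with $\delta=2^{-\tau b_n/2}$ give $\varepsilon_n(\ell)\to0$.

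If $\Delta_n\to+\infty$ in probability, then (5) gives $\liminf_n\varepsilon_n(0)\ge1-(m+N)\delta$ for every $\delta$, so $\varepsilon_n(0)\to1$. Otherwise there are $b\ge0$ and $\alpha>0$ with $\Pr\{\Delta_n\le b\}\ge\alpha$ for infinitely many $n$. For these $n$ put $k_e=\kappa_e(\alpha/2m)$. By (2), the event that $\Delta_n\le b$ and $K_e\le k_e$ for all $e$ has probability at least $\alpha/2$. It implies $X_\Phi\in T_b(k)$. By Lemma 2.1(2), $2^{-b}$ times the indicator of $T_b(k)$ is $k$-feasible. Therefore
$$\Gamma\ge2^{-b}\,\frac\alpha2\Big(\frac\alpha{2m}\Big)^m,$$
and (7) shows that $\varepsilon_n(0)$ does not tend to one. □

### Proof of Corollary 3.1

If (8) holds, then for every $\tau>0$, with probability tending to one,
$$h(X_S^n|X_{\bar S}^n)-n\tau/2\le n\rho_{\mathcal N}(S)\le\rho(S;C^n)+n\tau/2.$$
This gives (4).

If (8) fails for $S$, choose $\tau>0$ such that
$$\Pr\{h(X_S^n|X^n_{\bar S})>n(\rho_{\mathcal N}(S)+(d+1)\tau)\}\not\to0.$$
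Since $c_e+\tau>c_e^*$, we have $\liminf_n\Pr\{C_e^n<n(c_e+\tau)\}>0$ for every $e$. The source event and these $m$ events are independent, and together they imply $\Delta_n>n\tau$. So (4) fails. □

**Remark 3.3.** The hypothesis $c_e=c_e^*$ cannot be weakened if (8) is to be the criterion for all sources. This is seen on a single edge, as observed in [14]. If $c_e<R<c_e^*$, take a subsequence along which $\Pr\{C_e^n\ge nR\}\to1$. Let the source consist of $\lfloor nR\rfloor$ fair bits on that subsequence and be constant otherwise. It is transmissible, but $\overline H=R>c_e$. □

## IV. Examples

*Example 1.* This example, built from a standard nonstationary channel, shows that the capacities $c_e$ do not determine transmissibility. Join one source to one sink by two binary channels. Let $A$ be a set of positive integers with lower density 0 and upper density 1. At times in $A$, the first channel is noiseless and the second outputs 0. At all other times their roles are reversed.

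With $a_n=|A\cap[1,n]|$, we have
$$p_1(k)=\min(1,2^{a_n}/k),\qquad p_2(k)=\min(1,2^{n-a_n}/k).$$
Thus $c_1=c_2=0$ and $c_1^*=c_2^*=1$, while $(C_1^n+C_2^n)/n\to1$ in probability. By Theorem 3.1, a stationary ergodic source with finite alphabet is transmissible at scale $n$ if and only if $H\le1$. Condition (1) would give $H\le0$, and its version with optimistic capacities would give $H\le2$.

*Example 2.* We show that the exponent $1/(d+1)$ in (6) is optimal for every $d\ge2$. Join each of $d$ sources to a single sink by one edge. Fix $0<\eta<1$, and let $n$ be a multiple of $2d$.

Source $i$ observes $X_i=(Z,Y_i,Z_i)$, a triple of $n$-bit strings. The strings $Z,Y_1,\dots,Y_d$ are independent and uniform, and are independent of $(Z_1,\dots,Z_d)$. With probability $\eta$ the $Z_i$ are independent and uniform, which we call the *free state*. Otherwise they are uniform subject to $Z_1\oplus\dots\oplus Z_d=0$. For $S\ne\Phi$,
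$$h(X_S|X_{\bar S})\le2n|S|+\log(1/\eta).$$
For $S=\Phi$, the variable $h(X_\Phi)/n$ converges in law to $2d+1$ with probability $\eta$, and to $2d$ otherwise.

Each channel accepts either a *short* word of $n(2+\frac1{2d})$ bits or a *long* word of $4n$ bits. A short word always arrives intact. A long word is erased with probability $\eta$ and otherwise arrives intact. So $C_e^n/n$ converges in law to $2+\frac1{2d}$ with probability $\eta$, and to $4$ otherwise.

In the limit, $\Delta_n/n$ equals $1/2$ if the source is free and all $d$ capacities are low. In every other case it is at most $-1/(2d)$. Hence, for $|\tau|<1/(2d)$,
$$\Pr\{\Delta_n>\tau n\}\to\eta^{d+1}.$$

Now take any code with $\ell=0$, and let $q_i$ be the probability that source $i$ sends a long word. The outputs of the other channels are independent of $Y_i$. So an erasure on channel $i$ together with correct decoding has probability at most $2^{-n}$, and the error probability is at least $\eta q_i-2^{-n}$.

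The law of $X_i$ is the same in both states. In the free state, therefore, all words are short with probability at least $1-\sum_iq_i$. Tuples of short words can identify only a fraction $2^{-n/2}$ of the equally likely source values. So the error probability is also at least $\eta(1-\sum_iq_i-2^{-n/2})$.

One of the numbers $q_1,\dots,q_d,1-\sum_iq_i$ is at least $1/(d+1)$. It follows that
$$\liminf_n\varepsilon_n(0)\ge\frac{\eta}{d+1}.$$
Take $\delta=2^{-n/(4d)}$, let $n\to\infty$, and then let $\eta\to0$. We see that (6) is false with any larger exponent, whatever graph-dependent constants are used.

This example also marks a limit of our results. They characterize convergence of the error probability to 0 (in the sense of Definition 2.2) and to 1. A limiting value strictly between them need not equal the probability that (4) is violated, and we do not determine it in general.

## V. Alternative Transmissibility Condition

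Lemma 3.1 also reduces transmissibility to a question about noiseless networks, and this reduction does not depend on the multicast requirement.

In this section the sinks may have arbitrary demands. Each sink outputs a value in a standard Borel space, and an error occurs if the source and the sink outputs fall outside a prescribed measurable set. This covers multiple unicast, function computation and excess-distortion criteria. We define $\varepsilon(\ell)$ and transmissibility as before.

Assume that $p_e(\infty)=0$ for all $e$, as is the case when the input or output set is finite. Then every $\kappa_e(\theta)$ is finite. For $0<\eta<1$, let $\varepsilon^\circ(\eta,\ell)$ be the infimum of the error probability when each edge is a noiseless channel with $2^\ell\kappa_e(1-\eta)$ symbols.

**Theorem 5.1.** Under this assumption, with $\ell_\eta=\lceil1+2\log(1/\eta)\rceil$,
$$\varepsilon(\ell)\le\varepsilon^\circ(\eta,\ell)+m\eta,\qquad
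\varepsilon^\circ(\eta,\ell+\ell_\eta)\le\eta^{-m}\varepsilon(\ell)+m\eta.\tag{11}$$
Consequently, the following are equivalent:

1. The source is transmissible at scale $b_n$.
2. $\varepsilon_n^\circ(\eta,\lceil\tau b_n\rceil)\to0$ for all $0<\eta<1$ and $\tau>0$.

*Proof.* For the first inequality, use on each edge a channel code with $\kappa_e(1-\eta)$ messages and a random shift, as in Lemma 3.3. Each edge fails with probability at most $\eta$.

For the second, apply Lemma 3.1 with $\delta=\eta$. Since $w_e\ge\eta w_e^{(1)}$, replacing every $w_e$ by $w_e^{(1)}$ multiplies the error probability of a code by at most $\eta^{-m}$. Let $v$ be the channel $w_e^{(1)}$ together with its $\ell$ noiseless bits. There is a measure $\nu$ of mass $L=2^{\ell+1}\kappa_e(1-\eta)/\eta$ with $v_u\le\nu$ for all $u$.

We simulate $v$ by rejection sampling (cf. [21]). The two ends of the edge share independent samples from $\nu/L$. On input $u$, the sender accepts a sample $y$ with probability $(dv_u/d\nu)(y)$ and sends the index of the first accepted sample. That sample has law $v_u$, and each trial succeeds with probability $1/L$.

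The noiseless edge has $2^{\ell+\ell_\eta}\kappa_e(1-\eta)\ge L/\eta$ symbols. So the index is out of range with probability at most $\exp(-1/\eta)\le\eta$. Summing over the edges and fixing the randomness proves (11).

The first inequality shows that 2) implies 1). For the converse, let $0<\eta'\le\eta$. Since $\kappa_e(1-\eta')\le\kappa_e(1-\eta)$, for large $n$ we have
$$\varepsilon_n^\circ(\eta,\lceil\tau b_n\rceil)\le\varepsilon_n^\circ(\eta',\lceil\tau b_n\rceil)\le(\eta')^{-m}\varepsilon_n(\lceil\tau b_n/2\rceil)+m\eta'.$$
Let $n\to\infty$ and then $\eta'\to0$. □

**Remark 5.1** (*separation*). By (11), any code with error probability at most $\eta^{m+1}$ can be replaced by one that decodes every channel separately. The new code uses $\ell_\eta$ extra bits per edge and errs with probability at most $(2m+1)\eta$. This separates channel coding from source-network coding. It does not separate Slepian–Wolf coding from network coding, which can be suboptimal [22]. □

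**Remark 5.2.** The use of channel simulation to prove equivalence of networks is due to [7], and was carried over to correlated sources in [8]. One-shot relations between simulating a single channel and coding over it are studied in [23]. For a nonergodic channel, simulation can cost much more than capacity. The proof above avoids this cost by simulating only a component of weight $\eta$. □

## VI. Correct-Decoding Exponent

We return to multicast. The bounds (7) give new information even for memoryless networks. Let the source be i.i.d. with letter distribution $P_1$ on a finite product alphabet $\mathcal A$, and let each channel consist of $n$ uses of a discrete memoryless channel $W_e$.

We use the theorem of Dueck and Körner [24]: for every $r\ge0$,
$$\lim_{n\to\infty}-\frac1n\log p_e^n(\lceil2^{nr}\rceil)=G_e(r):=\min_{\pi,W'}\{D(W'\|W_e|\pi)+|r-I(\pi,W')|^+\}.\tag{12}$$
Here $\pi$ ranges over input distributions and $W'$ over channels with the alphabets of $W_e$, while $D$ and $I$ denote divergence and mutual information. The function $G_e$ is continuous and nondecreasing, and it vanishes exactly for $r\le c_e$.

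**Theorem 6.1.** For such a source and such channels on an acyclic network, the optimal probability that all sinks decode correctly satisfies
$$\lim_{n\to\infty}-\frac1n\log(1-\varepsilon_n(0))
=\min_{Q,\,r}\Big\{D(Q\|P_1)+\sum_{e\in E}G_e(r_e)+\max_{\emptyset\ne S\subset\Phi}\big|H_Q(X_S|X_{\bar S})-\rho(S;r)\big|^+\Big\},\tag{13}$$
where $Q$ ranges over distributions on $\mathcal A$ and $r$ over $[0,\infty)^E$.

*Proof.* Write $k_e=2^{nr_e}$. In both $\Gamma$ and (13) we may restrict to $r_e\le\log|\mathcal A|$, because a cut containing an edge of that rate imposes no constraint. On this range the convergence in (12) is uniform, since the functions are monotone and the limit is continuous.

We evaluate $\Lambda(k)$ by the method of types [25]. Let $\mathcal T_Q$ be the class of a type $Q$ whose support lies in that of $P_1$. For fixed $S$, all nonempty sets $\{x_S:(x_S,x_{\bar S})\in\mathcal T_Q\}$ have the same size
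$$L_{Q,S}=2^{nH_Q(X_S|X_{\bar S})+O(\log n)}.$$
Put
$$\alpha_Q=\min\Big\{1,\ \min_S\frac{2^{n\rho(S;r)}}{L_{Q,S}}\Big\}.$$
The function equal to $\alpha_Q$ on $\mathcal T_Q$ and to zero elsewhere is $k$-feasible. Conversely, by (3), every $k$-feasible function has average at most $\alpha_Q$ on $\mathcal T_Q$. Since $P$ is constant on $\mathcal T_Q$,
$$\max_Q\alpha_QP(\mathcal T_Q)\le\Lambda(k)\le\sum_Q\alpha_QP(\mathcal T_Q).$$

There are polynomially many types, and $P(\mathcal T_Q)=2^{-nD(Q\|P_1)+O(\log n)}$. Hence $-\frac1n\log\Gamma$ is within $o(1)$ of the minimum in (13) taken over these types and over rates with $2^{nr_e}$ an integer. These points become dense in a compact set on which the objective is continuous. So $-\frac1n\log\Gamma$ converges to the right side of (13).

In particular, $\log(2/\Gamma)=O(n)$. The two bounds in (7) therefore differ by a polynomial factor, and (13) follows. □

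**Remark 6.1.** The exponent vanishes exactly when (1) holds, since a zero value requires $Q=P_1$ and $r_e\le c_e$ for all $e$. For independent messages, exponential decay outside the cut-set region was known [10]–[12], but those papers do not identify the exponent. For one channel and a uniform source, (13) reduces to (12). For two sources joined to a sink by noiseless edges, it gives the Slepian–Wolf exponent of Oohama and Han [26]. □
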